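# Descriptive One-Variable Patterns in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A one-variable pattern is a string of constants and occurrences of a variable $x$. It generates all strings obtained by replacing $x$ with a non-empty string. It is descriptive for a sample if its language is inclusion-minimal among the one-variable pattern languages containing the sample. Erlebach, Rossmanith, Stadtherr, Steger, and Zeugmann compute such a pattern in time $O(n^2\log n)$, where $n$ is the total length of the sample. We give a deterministic algorithm with worst-case running time $O(n)$, which is optimal.

Consequently, the one-variable pattern languages can be learned from positive data by a consistent, set-driven learner with linear update time. We also reduce the number of superset queries needed to learn them.

## 1. Introduction

Consider the strings $0010$ and $110111110$. Both arise from the pattern $x0$, but this says little about them. A learner that sees only positive examples should commit to as much common structure as the examples permit. For instance, given $00101$ and $1101111$, it should prefer $x01x1$ to $x1$. Patterns that cannot be made more specific without losing an example are called *descriptive*.

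Angluin [1] introduced this notion and computed descriptive one-variable patterns in time $O(n^4\log n)$. Erlebach *et al.* [5] lowered the bound to $O(n^2\log n)$ by isolating $O(n\log n)$ candidates and testing each in linear time. To our knowledge, this has remained the best worst-case bound.

Later work addressed neighboring questions. Reischuk and Zeugmann [13] achieved linear *expected* total learning time on random examples, which gives no bound for describing an arbitrary sample. Fernau *et al.* [6] studied descriptive patterns for classes with many variables. Kosolobov, Manea, and Nowotka [11] find the instances of a one-variable pattern in a text, and Jeż [9] solves one-variable word equations in linear time. In the last two problems the patterns are part of the input.

We show that a descriptive one-variable pattern can be computed in time $O(n)$ (Theorem 2). The algorithm first lists all essentially different patterns for two strings of the sample. Patterns are stored in run-length encoded form, and each candidate is abandoned once it exceeds a precomputed time budget. The main work is to choose candidates and budgets so that no solution is missed and the budgets have a linear sum.

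From [5] we take the restriction to substitutions with different first letters, the resulting left-to-right reconstruction of a pattern, and the remark that the number of variable occurrences divides all length differences. The walks in Lemmas 3 and 6 adapt the diagonal technique of Landau and Vishkin [12]. Separate treatment of periodic substitutions also appears in [11], and counting breaks of periodicity is familiar from approximate matching (cf. Cole and Hariharan [4]).

Subsections 1.1 and 1.2 contain the definitions and tools. Section 2 analyzes a single candidate for two strings, and Section 3 selects the candidates. Section 4 presents the linear-time algorithm, Section 5 applies the results to learning, and Section 6 lists open problems.

### 1.1. *One-Variable Patterns*

Let $\mathcal A$ be a finite alphabet with at least two letters. A *pattern* is a non-empty string $\pi$ over $\mathcal A\cup\{x\}$. We write $\pi(\varrho)$ for the result of replacing every $x$ by the string or pattern $\varrho$, and set $L(\pi)=\{\pi(\alpha)\mid\alpha\in\mathcal A^+\}$. By [1, Lemma 3.9], $L(\tau)\subseteq L(\pi)$ holds iff $\tau=\pi(\varrho)$ for some pattern $\varrho$.

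A *sample* is a finite non-empty set $S\subseteq\mathcal A^+$, and $n$ denotes the total length of its strings. A pattern $\pi$ is *consistent* with $S$ if $S\subseteq L(\pi)$. It is *descriptive* if, in addition, no consistent pattern generates a proper subset of $L(\pi)$. Following [5], let $Cons(S)$ be the set of consistent patterns containing $x$ for which the substitutions producing $S$ do not all start with the same letter.

PROPOSITION 1 (Erlebach *et al.* [5], Lemma 3 and the subsequent discussion). *Let $|S|\ge2$, and let $s$ be a shortest string of $S$. If $s$ is a prefix of every string in $S$, then replacing its last letter by $x$ gives a descriptive pattern. Otherwise $Cons(S)$ is non-empty, and each of its longest members is descriptive.*

We use a unit-cost random access machine with $O(\log n)$-bit words and the usual arithmetic operations.

### 1.2. *Periods, Borders, and Cuts*

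Positions start at $0$, and $w[i..j)$ is the factor of $w$ at positions $i,\dots,j-1$. After $O(n)$ deterministic preprocessing, the length of the longest common prefix or suffix of any two factors of the input can be found in constant time [3, 10]. We call this an *LCE query*.

An integer $Z\ge1$ is a *period* of $w$ if $w[i]=w[i+Z]$ whenever both sides are defined. The least period is $\operatorname{per}(w)$. If $w$ has periods $P,Q$ and $|w|\ge P+Q$, then it has period $\gcd(P,Q)$ (Fine and Wilf [7]). The prefix $q$ of $w$ of length $\operatorname{per}(w)$ is primitive, so it occurs in $q^\infty=qqq\cdots$ only at multiples of $|q|$. A *border* of $w$ is a non-empty prefix that is also a suffix, $w$ itself included.

A set of positive integers is *thin* if it has $O(1)$ elements in every interval $[y,2y)$, with an absolute constant. For thin sets $\mathcal P,\mathcal Q$ we have
$$\sum_{Z\in\mathcal P}\frac{\log 2Z}{\sqrt Z}=O(1),\qquad \sum_{P\in\mathcal P,\,Q\in\mathcal Q}\frac1{\sqrt{\max(P,Q)}}=O(1).\tag{1}$$
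The next lemma collects standard facts in the form we need.

LEMMA 1. *Divide the borders of $w$ into classes according to their least periods $Y_1<Y_2<\cdots$, and let $\gamma_i$ be the shortest member of class $i$.*

(a) *The lengths in class $i$ form an arithmetic progression with difference $Y_i$. Moreover, $Y_i\le|\gamma_i|<3Y_i$ and $|\gamma_{i+1}|\ge\frac32|\gamma_i|$. In particular, $\{Y_1,Y_2,\dots\}$ is thin.*

(b) *The set $Cub(w)=\{\operatorname{per}(u)\mid u\text{ is a prefix of }w,\ |u|\ge3\operatorname{per}(u)\}$ is thin.*

*Proof.* The least period of a prefix is non-decreasing in its length, and the border preceding $\gamma$ has length $|\gamma|-\operatorname{per}(\gamma)$. This gives the progressions. If $|\gamma|\ge3\operatorname{per}(\gamma)$, the preceding border has the same least period by Fine and Wilf. Hence $|\gamma_i|<3Y_i$, and $|\gamma_{i+1}|-|\gamma_i|\ge Y_{i+1}>|\gamma_{i+1}|/3$.

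For (b), suppose that $Z<Z'\le2Z$ both belong to $Cub(w)$. The prefix of length $Z+Z'$ has both periods. Then the prefix of length $Z'$ is not primitive, a contradiction. ∎

Let $d_Z(w)$ be the least number of cuts that split $w$ into pieces of period $Z$. Define $d_{P,Q}(w)$ in the same way, allowing each piece to have period $P$ or period $Q$. Factors of admissible pieces are admissible. Therefore each of these functions $d$ satisfies
$$d(u)+d(v)\le d(uv)\le d(u)+d(v)+1.\tag{2}$$
For the same reason the *greedy factorization*, which repeatedly removes the longest admissible prefix, is optimal. With LCE queries it takes time $O(1+|w|/Z)$ and $O(1+|w|/\max(P,Q))$, respectively.

If $\operatorname{per}(w)=Y>Z$, then no factor of $w$ of length $2Y$ has period $Z$, again by Fine and Wilf. Thus
$$d_Z(w)\ge\max\{1,\lfloor |w|/(2Y)\rfloor\}.\tag{3}$$

## 2. Parsing Two Strings

In Sections 2 and 3 we fix non-empty strings $s,t$ with $s[0]\ne t[0]$ and $m=|s|\le|t|=N$. Put $D=N-m$.

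A *parse* consists of a pattern $\pi=xw_1xw_2\cdots xw_k$ and strings $\alpha,\beta\in\mathcal A^+$ with $\pi(\alpha)=s$ and $\pi(\beta)=t$. The strings $w_i\in\mathcal A^*$ are its *gaps*. We always write
$$a=|\alpha|,\qquad b=|\beta|,\qquad\delta=b-a.$$
Thus $\alpha=s[0..a)$, $\beta=t[0..b)$, $k\delta=D$, and $kb\le N$. If $D=0$, then $k$ divides the Hamming distance $H$ of $s$ and $t$.

The *size* of the parse, or of $\pi$, is the number of maximal runs of equal terms in $w_1,\dots,w_k$. We store $\pi$ as a list of *entries* $(w,h)$. Each entry stands for $(xw)^h$, with $w$ given by its location in $s$.

A parse is *reduced* if $a=1$ or if $\alpha$ and $\beta$ end in different letters. Any parse yields a reduced one with the same $k$: remove from $\alpha,\beta$ their longest common suffix $v$ with $|v|<a$, and replace $\pi$ by $\pi(xv)$.

**Example 1.** Let $s=0^{13}$ and $t=(10^5)^51$. Besides $x$, there are two reduced parses. One is $x0^5x$, with $\alpha=0^4$ and $\beta=(10^5)^21$. The other is $x0^5x0^5x$, with $\alpha=0$ and $\beta=10^51$. Both have size $2$, and their languages are incomparable.

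LEMMA 2. *A pair $(a,b)$ belongs to at most one parse. Given $(a,b)$ and $M\ge1$, in time $O(M)$ one can either find this parse or certify that $(a,b)$ has no parse of size at most $M$. The number of entries returned is at most twice the size.*

*Proof.* Suppose an occurrence of $x$ starts at position $i$ of $s$ and position $j$ of $t$. Initially $i=j=0$. Since $\alpha[0]\ne\beta[0]$, the following gap must be the longest common prefix $w$ of $s[i+a..m)$ and $t[j+b..N)$. This proves uniqueness.

With $O(1)$ LCE queries, find the largest $h$ such that $(\alpha w)^h$ occurs at $i$ and $(\beta w)^h$ occurs at $j$. Reject if $\alpha$ or $\beta$ does not occur there. Otherwise append the entry $(w,\max(1,h-1))$, advance $i$ and $j$ accordingly, and repeat. Accept when both ends are reached together. An accepted list is clearly a parse.

Suppose the parse exists and $h'$ gaps remain in the current run. Then $h'\le h\le h'+1$, because each of the first $h-1$ copies of $w$ is followed by a mismatch. Hence every run is consumed within two iterations, and we may stop after $2M$ iterations. ∎

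LEMMA 3. *For each $k$ there is at most one reduced parse. It can be found, or shown not to exist, in time $O(k\log 2N)$.*

*Proof.* We may assume that $\delta=D/k$ is an integer. For $a\ge1$ let $y_0(a)=0$. For $1\le j\le k$ let $y_j(a)$ be the least $i\ge y_{j-1}(a)+a$ such that $i\ge m$ or $s[i]\ne t[i+j\delta]$. Each $y_j$ is non-decreasing in $a$, and $y_k(a)$ costs $k$ LCE queries.

If $a$ belongs to a parse with $k$ occurrences of $x$, then $y_j(a)=|\alpha w_1\cdots\alpha w_j|$, so $y_k(a)=m$. Suppose this parse is reduced and $1\le a'<a$. The last letter of the last $\alpha$ is at position $i=y_{k-1}(a)+a-1$, and $s[i]\ne t[i+D]$. Since $y_{k-1}(a')+a'\le i$, we get $y_k(a')\le i<m$.

Thus $a$ is the least value with $y_k(a)\ge m$. Find that value by binary search and apply Lemma 2 with $M=k$. ∎

Applying Lemma 3 to every divisor of $D$ does not give linear time, since even the sum of the divisors is not $O(D)$. We need a filter for pairs $(a,b)$ and better bounds on sizes.

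Let $d$ be any of the cut functions. Apply (2) to the factorizations of $s$ and $t$ into $2k$ factors given by a parse. The gaps cancel, and we obtain
$$\bigl|d(t)-d(s)-k\,(d(\beta)-d(\alpha))\bigr|\le2k.\tag{4}$$
For $D>0$ put $\theta_Z=(d_Z(t)-d_Z(s))/D$ and $\ell_Z=1/|\theta_Z|\in(0,\infty]$. Dividing (4) by $k$ yields the filter
$$\bigl|d_Z(\beta)-d_Z(\alpha)-\theta_Z\,\delta\bigr|\le2.\tag{5}$$

Let $\rho_Z(X)$ be the number of pieces of length at least $X$ in the greedy factorization of $t$ for period $Z$. Put $F_{P,Q}=d_{P,Q}(s)-d_{P,Q}(t)$.

LEMMA 4. *Consider any parse.*

(a) *If $P=\operatorname{per}(\alpha)$ and $Q=\operatorname{per}(\beta)$, then $F_{P,Q}\le2N/b$, and the size is at most $1+3F_{P,Q}+24\rho_Q(b/2)$.*

(b) *If $1\le d_Z(\beta)\le2$, then the size is at most $2\rho_Z(b/4)$.*

*Proof.* A factor $u$ of $t$ meets at most $d_Z(u)+2$ greedy pieces for period $Z$. Indeed, the part of $u$ after the first piece inherits its own greedy factorization from that of $t$.

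In (b), each of the $k$ copies of $\beta$ therefore meets a piece of length at least $b/4$. No piece contains a whole copy, so a piece meets at most two copies. Hence $k\le2\rho_Z(b/4)$, and the size is at most $k$.

For (a), write $d=d_{P,Q}$ and $F=F_{P,Q}$. As $d(\alpha)=d(\beta)=0$, inequality (4) gives $F\le2k\le2N/b$.

*Claim 1. If $w\neq w'$ and $\beta w\beta w'\beta$ has period $Q$, then $\alpha w\alpha w'\alpha$ has neither period $P$ nor period $Q$.*

Let $q=\beta[0..Q)$. The string $\beta w\beta w'\beta$ is a prefix of $q^\infty$, and its three copies of $\beta$ start at multiples of $Q$. So $w\beta$ and $w'\beta$ are prefixes of the same infinite string, and $|w|\equiv|w'|\pmod Q$. As $w\ne w'$, their lengths differ. Let $v$ be the shorter and $v'$ the longer of the two. Then $|v'|\ge Q$, and $v\beta[0]$ is a prefix of $v'$.

If $\alpha w\alpha w'\alpha$ had period $Q$, then both $v'\alpha[0]$ and $v'\beta[0]$ would have period $Q$. If it had period $P$, then both $\alpha v\alpha[0]$ and $\alpha v\beta[0]$ would have period $P\le|\alpha v|$. Either case forces $\alpha[0]=\beta[0]$. This proves Claim 1.

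Now use the greedy factorization of $t$ for period $Q$. Occurrences of $x$ whose copies of $\beta$ lie inside the same piece form a *group*. Every other occurrence forms a group by itself. Each copy meets a piece of length at least $b/2$, and a piece meets at most three groups. So the number of groups is $\Gamma\le3\rho_Q(b/2)$. Write
$$s=z_1v_1\cdots z_\Gamma v_\Gamma,\qquad t=z'_1v_1\cdots z'_\Gamma v_\Gamma,$$
where $z_j$ and $z_j'$ extend from the first to the last occurrence of $x$ in group $j$, inclusive. Every $z'_j$ has period $Q$. By (2), $\sum_j d(z_j)\le F+2\Gamma$.

The size is one more than the number of indices $i$ with $w_i\ne w_{i+1}$. For at most $2\Gamma$ of them, the $i$-th occurrence of $x$ is among the last two of its group. For each remaining index, Claim 1 forces a cut inside the factor $\alpha w_i\alpha w_{i+1}\alpha$ of some $z_j$. Indices that are congruent modulo $3$ give disjoint factors. Hence there are at most $3(F+2\Gamma)$ remaining indices, and the size is at most $1+3F+8\Gamma$. ∎

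## 3. Selecting the Candidates

Call a reduced parse *fine* if $k>N^{9/10}$. A fine parse has $k\ge2$ and $b\le N^{1/10}$. Throughout this section we assume that $N$ exceeds a suitable constant, and *pair* means a pair of integers $1\le a\le b\le N^{1/10}$ with $a\le m$. If $D>0$, we also require $a<b$.

A *budget* is a non-increasing function $g:\{1,\dots,N\}\to[1,\infty)$ with $\sum_Xg(X)=O(N)$. Let $[\cdot]$ be $1$ if the enclosed condition holds and $0$ otherwise. The pieces of a factorization of $t$ have total length $N$, so the following are budgets, with absolute constants:
$$\begin{aligned}
g_{P,Q}(X)&=1+24\rho_Q(X/2)+3F_{P,Q}\cdot[\,0<F_{P,Q}\le2N/X\,],\\
g'_Z(X)&=1+2\rho_Z(X/4),\\
g''_B(X)&=1+(N/B)\cdot[\,X<2B\,].
\end{aligned}$$
The size of a parse is at most $g_{P,Q}(b)$ in the situation of Lemma 4(a), at most $g'_Z(b)$ in that of Lemma 4(b), and at most $g''_B(b)$ if $B\le b<2B$.

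DEFINITION 1. *A family is a set of pairs together with a budget $g$. It covers a parse if it contains its pair $(a,b)$ and the size of the parse is at most $g(b)$. It has density $\sigma$ if, for every $X$, it contains at most $\sigma X$ pairs with $b\le X$.*

With $g(N+1)=0$, partial summation over a family of density $\sigma$ gives
$$\sum_{(a,b)}g(b)\le\sum_{X=1}^N\sigma X\,\bigl(g(X)-g(X+1)\bigr)=\sigma\sum_{X=1}^Ng(X)=O(\sigma N).\tag{6}$$
We shall cover all fine parses by families whose densities satisfy $\sum\sqrt\sigma=O(1)$. The square roots are needed for samples with more than two strings.

We begin with parses in which $\alpha$ and $\beta$ end in different letters. Then $w_k$ is the longest common suffix of $s$ and $t$. Let $s^-$ and $t^-$ be the strings left after deleting that suffix. Then $\alpha$ is a border of $s^-$ and $\beta$ is a border of $t^-$.

A *$(P,Q)$-pair* is a pair formed by the lengths of a border of $s^-$ with least period $P$ and a border of $t^-$ with least period $Q$. A *$(P,Q)$-parse* is a fine parse with different last letters whose pair is a $(P,Q)$-pair. By Lemma 1, $P$ and $Q$ range over thin sets. All families of $(P,Q)$-pairs receive the budget $g_{P,Q}$.

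LEMMA 5. *Let $D>0$. For $P\ne Q$, take the family of $(P,Q)$-pairs that satisfy (5) for $Z=\min(P,Q)$. It covers all $(P,Q)$-parses, and the densities of these families satisfy $\sum\sqrt\sigma=O(1)$.*

*Proof.* Only the densities need proof. Let $Y=\max(P,Q)$. Let $\gamma$ denote the one of $\alpha,\beta$ with least period $Y$, and call the other its *partner*. The partner needs no cuts for period $Z$, so (5) implies
$$|d_Z(\gamma)-\delta/\ell_Z|\le2.\tag{7}$$
Let $\gamma_*$ be the shortest member of the class of $\gamma$, and let $c=d_Z(\gamma_*)\ge1$.

Fix $X$, and suppose that $J\ge1$ different strings $\gamma$ occur in the pairs of the family with $b\le X$. By Lemma 1, $J\le X/Y$. The longest of these strings contains $\lceil J/3\rceil$ disjoint copies of $\gamma_*$, at positions $0,3Y,6Y,\dots$. Its $d_Z$-value $d$ is therefore at least $Jc/3$.

If $d\le3$, then $J\le9/c$. Each $\gamma$ has at most $X/Z$ partners, which gives at most $9X/(cZ)$ pairs.

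If $d\ge4$, then (7) gives $X/\ell_Z\ge d-2\ge Jc/6$. Also by (7), each $\gamma$ has at most $1+4\ell_Z/Z$ partners. This gives at most $X/Y+24X/(cZ)$ pairs.

So the family has density $1/Y+24/(cZ)$. The terms $Y^{-1/2}$ have a bounded sum by (1). Next fix $Z$ and the side on which $\gamma$ lies, and go through the classes with $Y>Z$ in increasing order. By Lemma 1, $\gamma_{i+2}$ contains disjoint copies of $\gamma_i$ as a prefix and as a suffix. Thus $c$ at least doubles every two classes, and the terms $(cZ)^{-1/2}$ sum to $O(Z^{-1/2})$. Summing over $Z$ by (1) completes the proof. ∎

If $P=Q$, neither substitution needs a cut, and (5) does not restrict $a$. In the main case below we instead estimate the ratio $a/\delta$, for many values of $\delta$ at once.

LEMMA 6. *Let $D>0$. The $(Z,Z)$-parses are covered by a family of density $O(1/Z)$. After $O(N/Z)$ preprocessing steps, one can decide in time $O(\log N)$ whether a $(Z,Z)$-pair belongs to it.*

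*Proof.* All $(Z,Z)$-pairs have the same residues of $a$, $b$, and $\delta$ modulo $Z$.

*Case 1. $Z\nmid\delta$.* Let $R_s$ and $R_t$ be the lengths of the longest prefixes of $s$ and $t$ with period $Z$. Suppose a $(Z,Z)$-parse has $a\le R_s-2Z$ and $b\le R_t-2Z$. If $|w_1|\ge Z$, then
$$s[a-1]=s[a+Z-1]=t[b+Z-1]=t[b-1],$$
although the last letters differ. So $|w_1|<Z$. The first $Z$ letters of the second copies of $\alpha$ and $\beta$ then lie inside the periodic prefixes. By primitivity, $Z$ divides both $a+|w_1|$ and $b+|w_1|$, a contradiction.

Hence it suffices to keep the pairs with $R_s-2Z<a\le R_s$ or $R_t-2Z<b\le R_t$. They have density $4/Z$.

*Case 2. $Z\mid\delta$.* We may assume $Z\mid D$, since otherwise there is no such parse. Keep all pairs with $a<2Z$. They have density $1/Z$. For the others put
$$a'=\lfloor a/Z\rfloor-1\ge1,\qquad\delta'=\delta/Z,\qquad D'=D/Z.$$
A pair has *level* $j$ if $4^j\le a'+\delta'<4^{j+1}$. It has *type I* if $a'\ge2^j$, and *type II* otherwise. Fix a level and a type.

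Cut $s$ and $t$ into blocks of length $Z$, dropping an incomplete last block. Regard blocks as letters, and call the resulting strings $U$ and $V$. A *run* in $U$ or $V$ is a maximal repetition of one letter. A run is *long* if its length is at least $2^j$. For type II, however, we declare all runs of $U$ long.

For $i\ge0$ and $0\le h<D'$, call the cell $(i,h)$ *black* if $i\ge|U|$, or if $U[i]\ne V[i+h]$ and both positions lie in long runs.

For a real $\mu\ge0$ perform the following walk. Start with $z=0$. In round $h=0,\dots,D'-1$, first *slide* $z$ to the least $z'\ge z$ for which $(\lfloor z'\rfloor,h)$ is black, and then add $\mu$. Let $\Psi(\mu)$ be the final value of $z$, and let $E=|s^-|/Z$.

*Claim 2. For every $(Z,Z)$-parse of the fixed level and type,*
$$\mu\delta'\le a'\ \Longrightarrow\ \Psi(\mu)<E,\qquad\qquad\mu\delta'\ge a'+3\ \Longrightarrow\ \Psi(\mu)>E.$$

Let the copies of $\alpha$ start at $y_0,\dots,y_{k-1}$, and put $i_r=\lceil y_r/Z\rceil$. Then
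$$i_r+a'<(y_r+a)/Z<i_r+a'+2,\tag{8}$$
and the middle term is $E$ for $r=k-1$. We make two observations.

(i) The cell $(i,r\delta'+h)$ is black for $i_r\le i<i_r+a'$ and $0\le h<\delta'$. Indeed, the $a'$ blocks of $U$ starting at $i_r$ lie inside a copy of $\alpha$. The $a'+\delta'$ blocks of $V$ starting at $i_r+r\delta'$ lie inside the corresponding copy of $\beta$. The former all equal one rotation of $\alpha[0..Z)$, and the latter all equal the rotation of $\beta[0..Z)$ by the same amount. These rotations differ, and both runs are long.

(ii) For $r<k-1$, the cell $(i,(r+1)\delta')$ is not black if $i_r+a'+2\le i\le i_{r+1}-2$. Indeed, its two blocks occupy the same place in a gap.

Suppose $\mu\delta'\le a'$ and $z\le i_r$ at the start of round $r\delta'$. This holds for $r=0$. By (i) and induction on $h$, we have $z\le i_r+h\mu$ after the slide of round $r\delta'+h$, for $0\le h<\delta'$. After these $\delta'$ rounds, $z\le i_r+a'$. By (8) this is less than $i_{r+1}$ if $r<k-1$, and less than $E$ if $r=k-1$.

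Suppose $\mu\delta'\ge a'+3$ and $z\ge i_r-1$ after the slide of round $r\delta'$. Again this holds for $r=0$. After $\delta'$ additions, $z\ge i_r+a'+2$. If $r<k-1$, then (ii) shows that the next slide ends with $z\ge i_{r+1}-1$. If $r=k-1$, then $z>E$ by (8). This proves Claim 2.

Put $\eta=4^{-j-1}$. Let $\mu_{\max}=4^{j+1}+3$ for type I, and $\mu_{\max}=5\cdot2^{-j}$ for type II. Type II implies $j\ge1$ and $\delta'>4^j/2$, so $\mu_{\max}\delta'\ge a'+3$ for both types. Unless $\Psi(0)<E<\Psi(\mu_{\max})$, there is no parse of this level and type, and we keep no pairs.

Otherwise, bisection over the multiples of $\eta$ finds, with $O(j+1)$ evaluations, a value $\mu$ with $\Psi(\mu-\eta)\le E<\Psi(\mu)$. Since $\eta\delta'<1$, Claim 2 gives
$$\mu\delta'-4<a'<\mu\delta'$$
for every parse of this level and type. We keep the pairs satisfying this condition. There are at most four for each $\delta'$, hence $O(4^j)$ on level $j$. All of them have $b\ge4^jZ$, so the density over all levels is $O(1/Z)$.

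*Claim 3. For each multiple $\mu\le\mu_{\max}$ of $\eta$, the value $\Psi(\mu)$ can be computed in time $O(N/(2^jZ))$.*

Tables of the runs of $U$ and $V$ are computed once, in time $O(N/Z)$. Successive filtering gives the lists of runs of length at least $2^j$, for all $j$, within the same time. A *segment* is a long run or a maximal stretch outside long runs. The current positions $\lfloor z\rfloor$ in $U$ and $\lfloor z\rfloor+h$ in $V$ never decrease. So we can track their segments by advancing pointers, or by table lookup for $U$ in type II.

Once $z\ge|U|$, the walk is finished by one multiplication. Until then, one of the following constant-time moves applies.

1. If a position lies outside the long runs, slide past the end of its segment.
2. If both positions lie in long runs and carry equal letters, slide to the next mismatch, or to the end of $U$, by an LCE query.
3. If the cell is black, no sliding occurs until a position leaves its run. Jump by arithmetic to that round, or to the end of the walk.

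Every move except the last leaves a segment of $U$ or $V$. For type I there are $O(N/(2^jZ))$ segments, and we are done.

For type II this bound still holds for the segments of $V$. Consider a move that stays in its segment of $V$ and does not end the simulation. It is either a move 2 that is followed by a move 3, or a move 3 in which some addition of $\mu$ increases $\lfloor z\rfloor$. After such an addition the fractional part of $z$ is below $\mu$, and a non-trivial slide resets it to $0$. So two such additions are at least $(1-\mu)/\mu$ rounds apart, and also at least one round apart. Their number is $O(1+\mu D')=O(N/(2^jZ))$. This proves Claim 3.

The total preprocessing time is $\sum_jO\bigl((j+1)N/(2^jZ)\bigr)=O(N/Z)$. ∎

It remains to treat $a=1$, where $\beta$ need not be a border of $t^-$. Here we use the second occurrence of $x$ instead of the last.

LEMMA 7. *Let $D>0$. The fine parses with $a=1$ are covered by families with $\sum\sqrt\sigma=O(1)$.*

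*Proof.* Let $s'=s[1..m)$. A *scale* is a power of two $B\le N^{1/10}$. Put $T_B=t[0..B)$ and $Q_B=\operatorname{per}(T_B)$. Each $Q_B$ lies in $Cub(t)$ or in $(B/3,B]$, so these numbers form a thin set.

For $B\le b<2B$, let $\nu(b)$ be the first position in $[b,2B)$ at which $T_B$ occurs in $t$, or $2B$ if there is none. Keep the pair $(1,b)$ if

- $t[b..\nu(b))$ is a prefix of $s'$, and
- (5) holds for every $Z\in Cub(s')$.

The pair of a fine parse with $a=1$ is kept, because $w_1$ is a prefix of $s'$ and $T_B$ occurs at position $b+|w_1|$.

Fix $B$ and let $Q=Q_B$. Occurrences of $T_B$ are at least $Q$ apart. Hence $[B,2B)$ splits into $O(B/Q)$ intervals on which $\nu$ is constant. Consider one with $\lambda$ elements. For its kept values $b$, the non-empty strings $t[b..\nu(b))$ have length at most $\lambda$ and are borders of the longest among them. Group these $b$ by the least periods of the strings. By Lemma 1 there are $O(\log2\lambda)$ groups.

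Call a group *big* if it has at least three members. Since $\ln2\lambda\le\ln2Q+\lambda/Q$, the number of kept values at scale $B$ outside big groups is
$$O\bigl((B/Q)\log2Q\bigr).\tag{9}$$

A big group with period $Z$ has a string of length at least $3Z$, so $Z\in Cub(s')$. Let $b_1<b_2$ be members. Then $Z\mid b_2-b_1$, and $t[b_1..b_2)$ has period $Z$. By (2), $d_Z(t[0..b_1))$ and $d_Z(t[0..b_2))$ differ by at most $1$. Now (5) gives $b_2-b_1\le5\ell_Z$. So the group has $O(\min(\lambda,\ell_Z)/Z)$ members. In total, the number of members of big groups with period $Z$ at scale $B$ is
$$O\bigl((B/Z)\min(1,\ell_Z/Q)\bigr).\tag{10}$$

We form three kinds of families. Their densities follow by summing (9) and (10) over the scales $B\le X$.

- $\mathcal H_Z$ contains the members of big groups with period $Z$ for which $1\le d_Z(\beta)\le2$. It has density $O(1/Z)$.
- $\mathcal G_{Q,Z}$ contains the other members of big groups with period $Z$, at scales with $Q_B=Q$. It has density $O(\min(1,\ell_Z/Q)/Z)$.
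- $\mathcal G_Q$ contains the kept values outside big groups, at scales with $Q_B=Q$. It has density $O((\log2Q)/Q)$.

Give $\mathcal H_Z$ the budget $g'_Z$. Give the other families the budget $g_{1,Q}+g''_{B^*}$, where $B^*$ is the largest scale with $Q_{B^*}=Q$. The second summand suffices at scale $B^*$. At a smaller scale with $Q_B=Q$, the string $\beta$ extends $T_B$ and is a prefix of $T_{B^*}$. Hence $\operatorname{per}(\beta)=Q$, and the first summand suffices.

Next we show that $\mathcal G_{Q,Z}$ is empty if $Z<Q\le\ell_Z/16$. For a member at scale $B$, inequalities (2), (3), and (5) give $d_Z(\beta)\ge1$ and
$$\frac{B}{2Q}-1<d_Z(\beta)\le2+\frac{2B}{\ell_Z}\le2+\frac{B}{8Q}.$$
Thus $B<8Q$ and $d_Z(\beta)\le2$, so the pair would belong to $\mathcal H_Z$.

For fixed $Z$, the $O(\log2Z)$ families $\mathcal G_{Q,Z}$ with $Q\le Z$ contribute $O(Z^{-1/2}\log2Z)$ to $\sum\sqrt\sigma$. Those with $Q>\ell_Z/16$ contribute $O(Z^{-1/2})\sum_Q\sqrt{\ell_Z/Q}=O(Z^{-1/2})$ by thinness. Now (1) bounds the sum over $Z$, as well as the contributions of all $\mathcal H_Z$ and $\mathcal G_Q$. ∎

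LEMMA 8. *In time $O(N)$ one can list families that cover all fine parses and satisfy $\sum\sqrt\sigma=O(1)$, together with the budget value of each pair.*

*Proof.* For $D>0$ take the families of Lemmas 5 to 7. For $D=0$ we have $a=b$, so the last letters differ in every reduced parse. For each $P,Q$ take all $(P,Q)$-pairs with $a=b$. This family has density $1/\max(P,Q)$, and (1) applies.

All periods used come from four thin sets. Thus the greedy factorizations of $s$ and $t$ and the preprocessing of Lemma 6 cost $\sum_ZO(N/Z)+\sum_{P,Q}O(N/\max(P,Q))=O(N)$. The factorizations yield $\theta_Z$ and $F_{P,Q}$. Counting their pieces by length yields tables of $\rho_Z$ for arguments up to $N^{1/10}$.

There are $O(N^{1/5})$ pairs. Whether a length belongs to a border is decided by one LCE query. All remaining conditions involve only the precomputed values and prefixes of length $O(N^{1/10})$. They can be evaluated naively in time $O(N^{1/2})$ per pair. ∎

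## 4. The Linear-Time Algorithm

We first combine the results for two strings. The second part of the next theorem will pay for checking the rest of the sample.

THEOREM 1. *Let $s[0]\ne t[0]$ and $|s|\le|t|=N$.*

(a) *All reduced parses of $s,t$ can be listed in time $O(N)$, and their total size is $O(N)$.*

(b) *If $|s|<|t|$, then for every integer $e\ge1$ the reduced parses with $e\mid\delta$ have total size $O(N/\sqrt e)$.*

*Proof.* For bounded $N$, Lemma 3 suffices. In general, $k$ divides $D$ if $D>0$ and divides $H$ otherwise. A positive integer not exceeding $N$ has $O(N^{1/20})$ divisors [8, Theorem 315]. So Lemma 3 finds all reduced parses with $k\le N^{9/10}$ in time $O(N^{19/20}\log N)$. Their total size is $O(N^{19/20})$.

To find the fine parses, apply Lemma 2 with $M=g(b)$ to every pair of every family from Lemma 8. By (6), both the time and the total size of the fine parses are $O(N\sum\sigma)=O(N)$. Discard results that are not reduced, and remove duplicates with an array indexed by $k$. This proves (a).

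For (b), Lemma 3 allows at most one reduced parse for each $\delta$. Hence at most $X/e$ reduced parses have $e\mid\delta$ and $b\le X$. Those covered by a family of density $\sigma$ therefore form a subfamily of density $\min(\sigma,1/e)\le\sqrt{\sigma/e}$. By (6) and Lemma 8, the fine ones have total size $O(N/\sqrt e)$.

Each of the $O(N^{1/20})$ others has size at most $k\le\min(N^{9/10},N/e)\le N^{19/20}/\sqrt e$. ∎

For $\pi=xw_1\cdots xw_k$, let $\hat\pi$ be obtained by deleting the longest common prefix of $w_1,\dots,w_k$ from every gap. It has the same size as $\pi$, and is computed with one LCE query per entry.

***Algorithm* 1**

On input a sample $S$ with shortest string $s$:

1. If $S=\{s\}$, output $s$ and stop. If $s$ is a prefix of all strings, output the pattern of Proposition 1 and stop.
2. Delete the longest common prefix $y$ from all strings. Choose $t\in S$ with $t[0]\ne s[0]$. Let $G=\gcd\{|u|-|s|\mid u\in S\}$, which is $0$ if all lengths agree.
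3. List the reduced parses of $s,t$. Let $C$ consist of the patterns $\hat\pi$ for those with $k\mid G$.
4. For each $u\in S$, in order of non-decreasing length, remove from $C$ the patterns that do not generate $u$.
5. For each $\hat\pi\in C$, let $v$ be the longest string that is a proper suffix of all substitutions producing $S$. Output a longest pattern among the $y\,\hat\pi(xv)$.

THEOREM 2. *Algorithm 1 computes a descriptive one-variable pattern for any sample of total length $n$ in deterministic time $O(n)$. Every algorithm for this problem needs time $\Omega(n)$ in the worst case.*

*Proof.* *Correctness.* Suppose the algorithm passes Step 1. The members of $Cons(S)$ are exactly the patterns $y\tau$ where $\tau$ starts with $x$ and is consistent with the shortened sample. So every pattern compared in Step 5 belongs to $Cons(S)$.

Conversely, let $\tau$ be such a pattern, with $k$ occurrences of $x$. Then $k\mid G$, and $\tau$ gives a parse of $s,t$. The corresponding reduced parse has a pattern $\pi=\tau(xv_1)$ for some string $v_1$. Passing from $\tau$ to $\pi$ prefixes every gap by $v_1$, so $\hat\pi=\hat\tau$. Hence $\tau=\hat\pi(xv_2)$ for some string $v_2$.

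Thus $\hat\pi$ survives Step 4, and $v_2$ is a proper suffix of all its substitutions. Step 5 therefore considers a pattern at least as long as $y\tau$. The output is a longest member of $Cons(S)$, and it is descriptive by Proposition 1.

*Running time.* Steps 1 to 3 and the sorting by length take time $O(n)$, by Theorem 1(a). To test whether $u\in L(\hat\pi)$, note that $|u|$ determines the substitution $\gamma$ as a prefix of $u$. For each entry $(w,h)$, a constant number of LCE queries checks that $(\gamma w)^h$ occurs at the required position. So the test costs time proportional to the size of $\hat\pi$. One more query updates the common suffix needed in Step 5. That step compares lengths only, and writes out a single pattern of length at most $n$.

It remains to bound the total size of $C$ during Step 4. Let $m=|s|$ and $D=|t|-m$. If $D=0$, the initial total size is $O(m)$. If $D>0$, then $k\mid G$ means that $e=D/G$ divides $\delta$. By Theorem 1(b), the initial total size is then $O((m+D)/\sqrt e)$. In both cases it is
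$$O\bigl(m+\sqrt{DG}\bigr).$$

Let $r$ be the number of strings processed up to and including the first one that has the same length as its predecessor. If there is no such string, let $r=|S|$. The first $r-1$ strings have distinct lengths, all congruent modulo $G$. Hence $n\ge G(r-1)(r-2)/2$. Together with $G\le n$, this gives $r^2G=O(n)$. The first $r$ strings therefore cost
$$O\bigl(rm+r\sqrt{DG}\bigr)=O(rm+D+r^2G)=O(n).$$

If strings remain, then all surviving patterns generate the same two distinct strings $u,u'$ of equal length. Let $p$ be the longest common prefix of $u$ and $u'$. For a survivor $\hat\pi$, write the two substitutions as $p\gamma z$ and $p\gamma'z$, where $\gamma,\gamma'$ differ in their first letters and in their last letters. Then $\hat\pi(pxz)=p\pi'$, and $\pi',\gamma,\gamma'$ form a reduced parse of $u,u'$ with $p$ deleted.

The gaps of $\pi'$ are $zw_1p,\dots,zw_{k-1}p,zw_k$, where the $w_i$ are the gaps of $\hat\pi$. So the size of $\hat\pi$ exceeds that of $\pi'$ by at most one. Different survivors have different $k$ and hence give different parses. By Theorem 1(a), the total size of $C$ is now $O(|u|)$. Every remaining string has length at least $|u|$, so the rest of Step 4 takes time $O(n)$.

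*Lower bound.* For $m\ge2$, the only descriptive pattern for $\{0^m,1^m\}$ is $x^m$. It becomes inconsistent when any single letter is changed. Hence every letter must be read. ∎

## 5. Applications to Learning

A learner *identifies $L$ in the limit from positive data* if, on every enumeration of $L$, its hypotheses converge to a pattern generating $L$. It is *consistent* if each hypothesis generates all examples seen so far, and *set-driven* if the hypothesis depends only on the set of these examples. Angluin's strategy of outputting descriptive patterns [1] now gives the following.

COROLLARY 1. *The one-variable pattern languages are identifiable in the limit from positive data by a consistent, set-driven learner with update time $O(n)$, where $n$ is the total length of the examples seen.*

*Proof.* Radix sort the examples, remove duplicates, and run Algorithm 1. Only finitely many patterns generate the first example. Those whose language does not contain the target are eventually all refuted. From then on, the target pattern is the only descriptive one. ∎

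A *superset query* [2] presents a one-variable pattern $\tau$ and asks whether $L(\pi)\subseteq L(\tau)$ for the unknown target $\pi$. An *unrestricted* query also returns a counterexample if the answer is no. Erlebach *et al.* [5, Theorem 7] use two unrestricted and $O(|\pi|+m\log m)$ restricted queries, where $m$ is the length of the shorter counterexample. Lemma 3 improves this bound.

THEOREM 3. *A one-variable pattern $\pi$ can be identified with at most two unrestricted and*
$$O\Bigl(\log2|\pi|+\min\bigl\{m,\ M^{O(1/\log\log M)}\bigr\}\Bigr)$$
*restricted superset queries. Here $m$ is the length of the shorter counterexample, and $M\ge3$ bounds the lengths of both.*

*Proof.* Query a one-letter constant pattern. Unless it is the target, we receive a string $s\in L(\pi)$. Query $s$. Unless it is the target, $\pi$ starts with $yx$ for a constant string $y$.

The query $s[0..i)x$ succeeds iff $i\le|y|$. So doubling and bisection find $y$ with $O(\log2|\pi|)$ queries. Request a counterexample $t$ for $i=|y|+1$. If $|t|=|y|+1$, then $\pi=yx$. Otherwise $s$ and $t$ differ directly after $y$.

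Delete $y$ from both strings and list their reduced parses, writing $\pi_k$ for the pattern with $k$ occurrences of $x$. By Lemma 3 and the divisor bound [8, Theorem 317], there are at most $\min\{m,M^{O(1/\log\log M)}\}$ of them. As in the proof of Theorem 2, $\pi=y\hat\pi_k(xv)$ for some $k$ and some proper suffix $v$ of the substitution $\gamma$ for which $y\hat\pi_k(\gamma)=s$.

Query the patterns $y\hat\pi_k$ in order of decreasing $k$. A pattern with more occurrences of $x$ than $\pi$ fails, so the first success identifies $k$. Finally, for a suffix $v'$ of $\gamma$, the query $y\hat\pi_k(xv')$ succeeds iff $|v'|\le|v|$. Doubling and bisection find $v$. ∎

## 6. Conclusions and Open Problems

The sequential complexity of finding a descriptive one-variable pattern is $\Theta(n)$. The algorithm uses the alphabet only through letter comparisons and the LCE structure, so it also works for integer alphabets of polynomial size.

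Three questions remain. First, the parallel algorithm of [5] runs in time $O(\log n)$ with $O(n^3/\log n)$ processors. Our walks are sequential, and we do not know whether polylogarithmic time is possible with nearly linear work. Second, like the algorithm of [5], ours maximizes length within $Cons(S)$. Can a longest pattern among *all* consistent ones also be found in linear time? Third, can the number of queries in Theorem 3 be made polylogarithmic if more counterexamples are allowed?
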